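\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix} #1 \end{smallmatrix}\right]}

\title{\LARGE \bf
A Direct Proof of Stability for\\ Recurrent Equilibrium Network Controller Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the synthesis theorem of Junnarkar, Yin, Gu, Arcak, and Seiler: each solution of their linear matrix inequality yields a full-order recurrent equilibrium network controller, with sector-bounded activations, under which all closed-loop trajectories decay at a prescribed exponential rate.
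The plant is a partially observed discrete-time linear system, possibly with a sector-bounded nonlinearity.
One substitution shows that the blocks of the inequality are the coefficients of the closed-loop equations, and evaluating the inequality at one vector gives the decay.
The argument needs no separate analysis lemma, no reconstruction of a Lyapunov matrix, and no transformation of the inequality.
It applies to the original controllers and gives the original bound.
\end{abstract}

\section{Introduction}

A neural network controller can be kept stabilizing throughout training by projecting its parameters onto a set defined by a linear matrix inequality (LMI).
Reference \cite{gu} does this for recurrent neural networks.
Junnarkar, Yin, Gu, Arcak, and Seiler \cite{source} treat the larger class of recurrent equilibrium networks (RENs), introduced in \cite{ren}.
Their main result is that a solution of one LMI produces an exponentially stabilizing output-feedback controller, both for linear plants \cite[Theorem~1]{source} and for plants with sector-bounded nonlinearities \cite[Theorem~2]{source}.

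The proof in \cite{source} follows the method of Scherer, Gahinet, and Chilali \cite{sgc}.
It factors a coupling matrix, builds a closed-loop Lyapunov matrix $P$, and inverts a nonlinear change of variables.
The blocks of the LMI are matched with products of up to four block matrices, using partitions of $P$ and $P^{-1}$.
Two congruences and a Schur complement then lead to the hypothesis of an analysis lemma adapted from \cite{gu}.
Work in \cite{dissip} uses the same method for dissipativity.
References \cite{masubuchi,soleymani,lee} avoid the factorization for linear controllers by fixing the controller coordinates, but still pass through a Lyapunov inequality for the closed-loop matrices.
For a linear plant, the separation principle also supplies some stabilizing controller.
However, it does not certify the REN that is being trained, and it does not cover the nonlinear plants of \cite{source}.

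\subsubsection{Contributions}

We prove both theorems of \cite{source} from the LMI exactly as it is written.
The LMI has the form $\smat{E_\rho & M^\top\\ M & E}\succ 0$.
We show that the closed loop obeys $Eh=Mg$, where $g$ contains the current state and the outputs of the nonlinearities, and $h$ contains the next state and their inputs.
The value of the LMI at $(g,-h)$ is then the Lyapunov inequality.
These two steps replace the chain described above, and they use no cited result.
As in the proof in \cite{source}, the controller has the order of the plant and the nonlinearities are normalized to the sector $[-1,1]$.
After the proof we check that our controller is the one in \cite{source}, up to state coordinates.
We also rederive the accompanying statements on well-posedness and losslessness, which the theorems do not need.

The theorems and the LMI are due to \cite{source}, and the ingredients of the proof have precedents.
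Our state coordinates are those defined by the congruence matrix of \cite{sgc}, with one factor set to the identity.
Observer forms of $H_\infty$ controllers appear in \cite{dgkf,iwasaki,gahinet,hong}.
Implicit state equations are used to parameterize stable models in \cite{tobenkin,ren}.
Treating the next state as a variable constrained by the dynamics is the viewpoint of \cite{oliveira}, and our test vector is the usual one from completing the square.
What is new, to our knowledge, is the proof obtained by reading the output-feedback LMI itself as an implicit model of the closed loop.

\subsubsection{Notation}

We write $(a,b)$ for the column vector that stacks $a$ and $b$, and $\|a\|_W=(a^\top Wa)^{1/2}$ for $W\succ0$.
The Euclidean norm is $\|\cdot\|$.
In state equations, $x$ and $x^+$ stand for $x(k)$ and $x(k+1)$.

\section{Partially Observed Linear Systems}\label{sec:linear}

\subsection{Problem Formulation}

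The plant has state $x\in\R^n$ and is given by
\begin{equation}\label{eq:plant}
x^+=Ax+Bu,\qquad y=Cx.
\end{equation}
A REN controller $\pi_{\tilde\theta}$, in the loop-transformed form \cite[Eq.~(6)]{source} for which the theorems are stated, is
\begin{equation}\label{eq:ren}
\begin{aligned}
\bmat{\xi^+\\ u\\ v}
&=\underbrace{\bmat{\tilde A_K&\tilde B_{K1}&\tilde B_{K2}\\
\tilde C_{K1}&\tilde D_{K1}&\tilde D_{K2}\\
\tilde C_{K2}&\tilde D_{K3}&\tilde D_{K4}}}_{\tilde\theta}
\bmat{\xi\\ z\\ y},\\
z&=\tilde\phi(v),
\end{aligned}
\end{equation}
with $\xi\in\R^n$ and $v,z\in\R^{n_\phi}$.

\begin{assumption}\label{ass:sector}
The map $\tilde\phi$ acts elementwise, and $|\tilde\phi_i(\nu)|\le|\nu|$ for all $i$ and all $\nu\in\R$.
\end{assumption}

A \emph{trajectory} is any sequence of signals that satisfies the plant and controller equations.
The origin is \emph{exponentially stable with rate $\rho$} if there is a constant $c$ such that every trajectory satisfies
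\[
\|(x(k),\xi(k))\|\le c\rho^k\|(x(0),\xi(0))\|,\qquad k\ge0.
\]
The controller is \emph{well-posed} if \eqref{eq:ren} has exactly one solution $z$ for each $(\xi,y)$.
The theorems of \cite{source} assume this.
Our estimates hold for every trajectory, so we treat existence and uniqueness separately in Section~\ref{sec:wp}.

\subsection{Convex Stability Condition}

The decision variable $\hat\theta$ consists of symmetric matrices $X,Y\in\R^{n\times n}$, a diagonal matrix $\Lambda$, and unstructured matrices $N=\smat{N_{11}&N_{12}\\N_{21}&N_{22}}$, $\hat N_{12}$, $\hat N_{21}$, $\tilde D_{K1}$, $\hat D_{K3}$, $\hat D_{K4}$.
Set $Q=\smat{Y&I\\I&X}$ and
\begin{gather*}
E=\diag(Q,\Lambda),\qquad E_\rho=\diag(\rho^2Q,\Lambda),\\
M=\bmat{AY+BN_{21}&A+BN_{22}C&B\tilde D_{K1}\\
N_{11}&XA+N_{12}C&\hat N_{12}\\
\hat N_{21}&\hat D_{K4}C&\hat D_{K3}}.
\end{gather*}
The condition $\mathrm{LMI}(\hat\theta)$ of \cite[Eq.~(14)]{source} is
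\begin{equation}\label{eq:lmi}
\bmat{E_\rho&M^\top\\ M&E}\succ0.
\end{equation}

We regard $Y\xi$ as an estimate of $x$, with output error $\varepsilon=y-CY\xi$.
The controller associated with $\hat\theta$ is $z=\tilde\phi(v)$ together with
\begin{subequations}\label{eq:ctrl}
\begin{align}
u&=N_{21}\xi+N_{22}\varepsilon+\tilde D_{K1}z,\label{eq:ctrl-u}\\
(I-XY)\xi^+&=N_{11}\xi+N_{12}\varepsilon+\hat N_{12}z\notag\\
&\qquad-X(AY\xi+Bu),\label{eq:ctrl-xi}\\
\Lambda v&=\hat N_{21}\xi+\hat D_{K4}\varepsilon+\hat D_{K3}z.\label{eq:ctrl-v}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:linear}
Let $\rho\in[0,1)$, let Assumption~\ref{ass:sector} hold, and let $\hat\theta$ satisfy \eqref{eq:lmi}.
Then \eqref{eq:ctrl} is a controller of the form \eqref{eq:ren}.
Along every trajectory of its interconnection with \eqref{eq:plant}, the vector $\eta=(\xi,\,x-Y\xi)$ satisfies
\begin{equation}\label{eq:decay}
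\|\eta(k)\|_Q\le\rho^k\|\eta(0)\|_Q,\qquad k\ge0.
\end{equation}
In particular, the origin is exponentially stable with rate $\rho$.
\end{theorem}

\begin{proof}
By \eqref{eq:lmi}, $Q\succ0$ and $\Lambda\succ0$.
Since $Q$ maps $(a,-Ya)$ to $(0,(I-XY)a)$, the matrix $I-XY$ is invertible.
Thus \eqref{eq:ctrl} gives $(\xi^+,u,v)$ as a linear function of $(\xi,z,y)$, as \eqref{eq:ren} requires.

Put $e=x-Y\xi$, so that $\varepsilon=Ce$.
By \eqref{eq:plant} and \eqref{eq:ctrl-xi},
\begin{subequations}\label{eq:rows}
\begin{align}
Y\xi^++e^+&=x^+=AY\xi+Ae+Bu,\label{eq:row1}\\
\xi^++Xe^+&=(I-XY)\xi^++Xx^+\notag\\
&=N_{11}\xi+(XA+N_{12}C)e+\hat N_{12}z.\label{eq:row2}
\end{align}
\end{subequations}
With $u$ taken from \eqref{eq:ctrl-u}, equations \eqref{eq:row1}, \eqref{eq:row2}, and \eqref{eq:ctrl-v} are the three block rows of
\begin{equation}\label{eq:key}
Eh=Mg,\quad g=(\xi,e,z),\quad h=(\xi^+,e^+,v).
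\end{equation}
Evaluating \eqref{eq:lmi} at $(g,-h)$ therefore gives
\begin{align}
0&\le g^\top E_\rho g-2h^\top Mg+h^\top Eh\notag\\
&=g^\top E_\rho g-h^\top Eh\notag\\
&=\rho^2\|\eta\|_Q^2-\|\eta^+\|_Q^2+\|z\|_\Lambda^2-\|v\|_\Lambda^2.\label{eq:test}
\end{align}
Because $\Lambda$ is diagonal and $|z_i|\le|v_i|$, we have $\|z\|_\Lambda\le\|v\|_\Lambda$.
Hence $\|\eta^+\|_Q\le\rho\|\eta\|_Q$, which gives \eqref{eq:decay}.
Finally, $\|\eta\|_Q$ is a norm of $(x,\xi)$, so it is equivalent to the Euclidean norm.
\end{proof}

This completes the proof of \cite[Theorem~1]{source}.
Note that the controller need not be guessed.
Subtracting $X$ times the first row of \eqref{eq:key} from the second cancels the unmeasured terms $Xe^+$ and $XAe$, and what remains is \eqref{eq:ctrl-xi}.

\subsection{Controller Recovery}\label{sec:recovery}

The training algorithm of \cite{source} uses particular parameters $\tilde\theta$, and we now check that Theorem~\ref{thm:linear} covers them.
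Take any square $U,V$ with $UV^\top=I-XY$.
Both are invertible when $Q\succ0$, and then so are
\[
L=\bmat{U&XB\\0&I},\qquad R=\bmat{V^\top&0\\CY&I}.
\]
With the inverses cleared, the recovery formulas \cite[Eq.~(17)]{source} read
\begin{equation}\label{eq:recovery}
\begin{gathered}
L\smat{\tilde A_K&\tilde B_{K2}\\ \tilde C_{K1}&\tilde D_{K2}}R=N-\smat{XAY&0\\0&0},\\
L\smat{\tilde B_{K1}\\ \tilde D_{K1}}=\smat{\hat N_{12}\\ \tilde D_{K1}},\qquad
\Lambda\tilde D_{K3}=\hat D_{K3},\\
\Lambda\bmat{\tilde C_{K2}&\tilde D_{K4}}R=\bmat{\hat N_{21}&\hat D_{K4}}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:same}
Let $Q\succ0$ and $\Lambda\succ0$.
The controller \eqref{eq:ren} with parameters \eqref{eq:recovery} is the controller \eqref{eq:ctrl} written in the state $\xi'=V^\top\xi$.
\end{lemma}

\begin{proof}
Write \eqref{eq:ren} with state $\xi'$ and substitute $(\xi',y)=R(\xi,\varepsilon)$.
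Multiply its first two block rows by $L$ and its third by $\Lambda$.
Since $L(\xi'^+,u)=((I-XY)\xi^++XBu,\;u)$, the result is \eqref{eq:ctrl}.
Each step is invertible.
\end{proof}

The constant also agrees with \cite{source}.
We have $(x,\xi')=\mathcal Y\eta$ with $\mathcal Y=\smat{Y&I\\V^\top&0}$.
Thus $\|\eta\|_Q=\|(x,\xi')\|_P$ for the matrix $P=\mathcal Y^{-\top}Q\mathcal Y^{-1}$ of \cite[Eq.~(16)]{source}.
When $\xi'(0)=0$, the estimate \eqref{eq:decay} gives
\begin{equation}\label{eq:cond}
\|x(k)\|\le\sqrt{\mathrm{cond}(P)}\,\rho^k\|x(0)\|,
\end{equation}
where $\mathrm{cond}(P)=\lambda_{\max}(P)/\lambda_{\min}(P)$.

\subsection{Well-Posedness and Losslessness}\label{sec:wp}

The two lemmas below are not used in the proof of either theorem.
The first contains \cite[Lemma~3]{source} for the recovered controllers and uses the same contraction argument for uniqueness.

\begin{lemma}\label{lem:wp}
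Let Assumption~\ref{ass:sector} and \eqref{eq:lmi} hold, and put $D=\Lambda^{-1}\hat D_{K3}$.
If $\tilde\phi$ is continuous, then $z=\tilde\phi(b+Dz)$ has a solution for every $b$.
If every $\tilde\phi_i$ is $1$-Lipschitz, the solution is unique, so \eqref{eq:ctrl} is well-posed.
\end{lemma}

\begin{proof}
For $z\ne0$, evaluating \eqref{eq:lmi} at $(0,0,z,0,0,-Dz)$ gives $\|Dz\|_\Lambda<\|z\|_\Lambda$.
So $D$ has induced norm $\gamma<1$.
The map $z\mapsto\tilde\phi(b+Dz)$ sends the ball $\|z\|_\Lambda\le\|b\|_\Lambda/(1-\gamma)$ into itself, and Brouwer's theorem gives a fixed point.
In the Lipschitz case the map is a contraction of $\R^{n_\phi}$.
\end{proof}

Without any continuity, a well-posed stabilizing controller still exists.
Deleting the $z$ terms from \eqref{eq:ctrl} removes the implicit equation, and Theorem~\ref{thm:linear} with $\tilde\phi=0$ gives stability.

The second lemma is the losslessness noted in \cite{source}.
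Its choice of $X$ and $Y$ is that of \cite{sgc}.
Let $\zeta$ stack the plant and controller states, and treat $z$ as a free input in \eqref{eq:plant} and \eqref{eq:ren}.
The nonconvex condition \cite[Eq.~(9)]{source} then says that, for all $(\zeta,z)\neq0$,
\begin{equation}\label{eq:nonconvex}
\|\zeta^+\|_P^2+\|v\|_\Lambda^2<\rho^2\|\zeta\|_P^2+\|z\|_\Lambda^2.
\end{equation}

\begin{lemma}\label{lem:lossless}
The LMI \eqref{eq:lmi} is feasible if and only if \eqref{eq:nonconvex} holds for some controller of order $n$, some $P\succ0$, and some diagonal $\Lambda\succ0$.
\end{lemma}

\begin{proof}
Identity \eqref{eq:key} uses only the linear equations, so it holds for every $g$.
If \eqref{eq:lmi} holds, then \eqref{eq:test} is strict for $g\ne0$.
This is \eqref{eq:nonconvex} for the controller and the matrix $P$ of Section~\ref{sec:recovery}.

Conversely, let $\smat{X\\U^\top}$ and $\smat{Y\\V^\top}$ be the first block columns of $P$ and $P^{-1}$.
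Since \eqref{eq:nonconvex} is strict, we may perturb $P$ so that $V$ is invertible.
Then $UV^\top=I-XY$ and $Q=\mathcal Y^\top P\mathcal Y\succ0$.
Define the rest of $\hat\theta$ by \eqref{eq:recovery}.
By Lemma~\ref{lem:same} and \eqref{eq:key}, condition \eqref{eq:nonconvex} becomes $h^\top Eh<g^\top E_\rho g$ for $g\ne0$ and $h=E^{-1}Mg$.
The quadratic form in \eqref{eq:lmi} at any nonzero $(g,w)$ thus equals $g^\top E_\rho g-h^\top Eh+\|w+h\|_E^2>0$.
\end{proof}

\section{Partially Observed Linear Systems with Sector-Bounded Nonlinearity}

\subsection{Problem Formulation}

The second theorem of \cite{source} is formulated through the loop-transformed plant, which has the form
\begin{equation}\label{eq:nl-plant}
\begin{aligned}
x^+&=Ax+B_\Delta q+Bu,& y&=Cx,\\
p&=C_\Delta x+D_\Delta q,& q&=\tilde\Delta(p).
\end{aligned}
\end{equation}

\begin{assumption}\label{ass:plant}
The map $\tilde\Delta$ acts elementwise, and $|\tilde\Delta_i(\nu)|\le|\nu|$ for all $i$ and all $\nu\in\R$.
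\end{assumption}

Reference \cite{source} also takes the plant to be well-posed.
As with the controller, this matters only for existence and uniqueness of trajectories.

\subsection{Stability Condition}

Let $\Lambda=\diag(\Lambda_\Delta,\Lambda_\phi)$ be diagonal, and define $Q$, $E$, and $E_\rho$ as before.
The condition $\mathrm{LMI}(\hat\theta,\Lambda_\Delta)$ of \cite[Section~III-B]{source} is \eqref{eq:lmi} with one more block row and column in $M$:
\begin{equation}\label{eq:nl-M}
M=\smat{AY+BN_{21}&\;A+BN_{22}C&\;B_\Delta&\;B\tilde D_{K1}\\[2pt]
N_{11}&\;XA+N_{12}C&\;XB_\Delta&\;\hat N_{12}\\[2pt]
\Lambda_\Delta C_\Delta Y&\;\Lambda_\Delta C_\Delta&\;\Lambda_\Delta D_\Delta&\;0\\[2pt]
\hat N_{21}&\;\hat D_{K4}C&\;0&\;\hat D_{K3}}.
\end{equation}

\begin{theorem}\label{thm:nonlinear}
Let $\rho\in[0,1)$, let Assumptions~\ref{ass:sector} and~\ref{ass:plant} hold, and let $(\hat\theta,\Lambda_\Delta)$ satisfy \eqref{eq:lmi} with $M$ as in \eqref{eq:nl-M}.
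Then \eqref{eq:ctrl}, with $\Lambda_\phi$ in place of $\Lambda$, is a controller of the form \eqref{eq:ren}, and every trajectory of its interconnection with \eqref{eq:nl-plant} satisfies \eqref{eq:decay}.
In particular, the origin is exponentially stable with rate $\rho$.
\end{theorem}

\begin{proof}
As before, $Q\succ0$ and $\Lambda\succ0$, so \eqref{eq:ctrl} has the form \eqref{eq:ren}.
The new term in $x^+$ adds $B_\Delta q$ to the right side of \eqref{eq:row1} and $XB_\Delta q$ to that of \eqref{eq:row2}.
In addition,
\[
\Lambda_\Delta p=\Lambda_\Delta C_\Delta(Y\xi+e)+\Lambda_\Delta D_\Delta q.
\]
These three equations and \eqref{eq:ctrl-v} are the rows of $Eh=Mg$ for $g=(\xi,e,q,z)$ and $h=(\xi^+,e^+,p,v)$.
Hence \eqref{eq:test} holds with $(q,z)$ and $(p,v)$ in place of $z$ and $v$.
The sector bounds give $\|(q,z)\|_\Lambda\le\|(p,v)\|_\Lambda$, so $\|\eta^+\|_Q\le\rho\|\eta\|_Q$.
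\end{proof}

Lemma~\ref{lem:same} concerns only the controller equations, and Lemma~\ref{lem:wp} uses only the blocks of the LMI indexed by $z$ and $v$.
Both remain valid with $\Lambda_\phi$ in place of $\Lambda$.
Theorem~\ref{thm:nonlinear} therefore covers the controllers recovered in \cite[Theorem~2]{source}, with the bound \eqref{eq:cond}.

\section{Example}

We illustrate \eqref{eq:key} on a scalar plant that can be checked by hand.
Let $A=B=C=1$ and $\rho=0.9$.
Choose $X=Y=3$, $\Lambda=4$, $N=\smat{0&-3\\-3&-1}$, $\hat N_{12}=0$, and $\hat N_{21}=\tilde D_{K1}=\hat D_{K3}=\hat D_{K4}=1$.
Then
\[
E=\bmat{3&1&0\\1&3&0\\0&0&4},\qquad M=\bmat{0&0&1\\0&0&0\\1&1&1}.
\]
The matrix in \eqref{eq:lmi} is strictly diagonally dominant with positive diagonal, so the LMI holds.
The controller \eqref{eq:ctrl} is
\[
u=z-y,\qquad \xi^+=\tfrac38z,\qquad 4v=y-2\xi+z.
\]
Here $x^+=z$ and $e^+=-z/8$.
Thus $3\xi^++e^+=z$, $\xi^++3e^+=0$, and $4v=\xi+e+z$, which is $Eh=Mg$.

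\section{Conclusion}

In the coordinates $(\xi,x-Y\xi)$, the lower block row of the synthesis LMI of \cite{source} lists the coefficients of the closed-loop equations.
Exponential stability follows by evaluating the LMI along a trajectory.
This proves both theorems of \cite{source} for the same full-order controllers and sector-bounded nonlinearities, with the same rate and constant.

\end{document}
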